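# Sample sizes and near-optimal exact tests for genetic equilibrium in unphased multilocus data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact tests of Hardy–Weinberg and linkage equilibrium hold their level in arbitrarily sparse genotype tables, but this does not say what they can detect. We determine how many individuals any test needs when gametic phase is unobserved. Consider $J\ge2$ loci with $K$ alleles each in a randomly mating population, and suppose no haplotype exceeds its equilibrium frequency by more than a fixed factor. Up to factors logarithmic in the number of haplotypes, the smallest total variation distance from linkage equilibrium detectable from $n$ genotypes is

$$\rho_n=\Big[\frac1{n^2}\sum_{\ell=2}^J\binom J\ell (K-1)^\ell\min(4^\ell,n)\Big]^{1/4}$$

whenever $\rho_n\le1$. For biallelic loci and distances $\varepsilon$ between $2^{-\sqrt J/2}$ and a small constant, no bound on haplotype frequencies is needed. The required sample size is then of exact order $2^J/\varepsilon^4$, the square of that for haplotype data. Against mixtures of randomly mating subpopulations at root mean square distance $\varepsilon\le1/3$ from equilibrium, it is of exact order $k/\varepsilon^4$, where $k$ is the number of haplotypes, whether or not phase is observed. All upper bounds are attained by exact conditional tests that require no knowledge of allele frequencies.

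*Key words and phrases.* Exact inference, gametic phase, homozygosity, linkage equilibrium, minimax testing, population substructure.

## 1. Introduction

Many calculations in genetics obtain the probability of a multilocus genotype by multiplying allele frequencies. This product rule rests on Hardy–Weinberg and linkage equilibrium. The data available for checking it usually record the two alleles at each locus, but not which alleles were inherited together. This missing information is called phase.

Guo and Thompson (1992), Zaykin, Zhivotovsky and Weir (1995) and Lazzeroni and Lange (1997) showed how to calibrate tests of equilibrium by conditioning on allele totals. Lazzeroni and Lange also gave the moments of the conditional multilocus distribution and a Markov chain for sampling it. These methods make any statistic valid. They leave open which statistic to use, and how large a sample must be before a violation can be seen at all.

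For haplotype data both questions have answers. Testing independence in a table with $K^J$ cells at total variation distance $\varepsilon$ takes on the order of $K^{J/2}/\varepsilon^2$ observations [Paninski (2008), Acharya, Daskalakis and Kamath (2015), Diakonikolas and Kane (2016)]. Permutation tests attain optimal rates in related independence problems [Berrett, Kontoyiannis and Samworth (2021), Kim, Balakrishnan and Wasserman (2022)]. These results do not transfer to unphased data. The genotype distribution is a quadratic function of the haplotype distribution, and it can lie much closer to equilibrium.

For two loci, Hill (1974) computed the information lost with phase, and Weir (1979) developed composite measures of disequilibrium. Slatkin and Excoffier (1996) proposed a likelihood ratio test, although maximizing the likelihood is NP-hard in general [Halperin and Hazan (2006)]. We know of no earlier determination of the required sample size as the number of loci grows.

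This paper gives such a determination. Under random mating, an interaction among $\ell$ loci counts as one degree of freedom in haplotype data and as $\min(4^\ell,n)$ degrees of freedom in genotype data. Low-order interactions should be sought by comparing different individuals, and high-order interactions by comparing the two haplotypes within an individual. For alternatives whose haplotype frequencies are at most a fixed multiple of the equilibrium frequencies, an exact test combining these comparisons is optimal up to logarithmic factors. Against population substructure, and for biallelic loci at distances that are not too small, a weighted count of complete homozygotes is optimal up to a constant. That result needs no bound on frequencies.

Section 2 fixes terminology, and Section 3 describes the distributions involved. Section 4 states the main results. Section 5 proves the lower bounds, and Sections 6 and 7 construct the two exact tests. Section 8 compares growth rates and shows that classical cell-by-cell statistics can need exponentially more data. Two moment calculations are deferred to the Appendix.

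## 2. Genetics background

Locus $j\in\{1,\dots,J\}$ has $K_j\ge2$ possible alleles, some of which may have frequency zero. A haplotype $x=(x_1,\dots,x_J)$ lists one allele per locus, so there are $k=\prod_jK_j$ haplotypes. An individual carries two haplotypes $X$ and $Y$. We observe only the genotype

$$G=(\{X_1,Y_1\},\dots,\{X_J,Y_J\}),$$

a list of unordered pairs. Sampled individuals are independent.

Write $\pi_j$ for the allele frequencies at locus $j$, and put $\pi(x)=\prod_j\pi_j(x_j)$. The null hypothesis of *genetic equilibrium* states that $X$ and $Y$ are independent, each with distribution $\pi$. We use the distances

$$\|p-\mu\|_{\rm TV}=\tfrac12\sum_x|p(x)-\mu(x)|,\qquad \chi^2(p,\mu)=\sum_x\frac{[p(x)-\mu(x)]^2}{\mu(x)},$$

which satisfy $4\|p-\mu\|_{\rm TV}^2\le\chi^2(p,\mu)$.

We consider two kinds of alternative. Under *random mating*, $X$ and $Y$ are independent with a common distribution $p$ whose marginals are the $\pi_j$. Let $\mathcal A(\varepsilon,\Lambda)$ consist of the randomly mating populations with

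$$\|p-\pi\|_{\rm TV}\ge\varepsilon\qquad\text{and}\qquad p(x)\le\Lambda\pi(x)\ \text{ for all }x.$$

Taking $\Lambda=\infty$ drops the second condition.

In a *structured population*, an individual belongs to a random, unobserved subpopulation $\omega$. Given $\omega$, the haplotypes $X$ and $Y$ are independent with distribution $p_\omega$. This can violate Hardy–Weinberg and linkage equilibrium together. Let $\mathcal B(\varepsilon)$ consist of the structured populations with

$$E\|p_\omega-\pi\|_{\rm TV}^2\ge\varepsilon^2,$$

where $\pi$ is formed from the overall allele frequencies. Clearly $\mathcal A(\varepsilon,\infty)\subset\mathcal B(\varepsilon)$.

A test *detects* a class if it has level $0.05$ under genetic equilibrium, whatever the allele frequencies, and power at least $0.9$ at every member of the class. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

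## 3. Distributions

Under genetic equilibrium, the conditional distribution of $n$ genotypes given the allele totals does not involve $\pi$. It is obtained by permuting the $2n$ genes at each locus uniformly and independently [Lazzeroni and Lange (1997), Sections 3–5]. An *exact test* rejects when the upper tail probability of a statistic under this distribution is at most $0.05$. The tail probability can be estimated with either sampler in that paper.

To describe alternatives, suppose all $K_j=K$, and fix a positive product distribution $\mu=\prod_j\mu_j$. Choose an orthonormal basis $e_{j0}=1,e_{j1},\dots,e_{j,K-1}$ of $L^2(\mu_j)$. For $\alpha\in\{0,\dots,K-1\}^J$, put

$$e_\alpha(x)=\prod_je_{j\alpha_j}(x_j),\qquad S(\alpha)=\{j:\alpha_j\ne0\},\qquad|\alpha|=|S(\alpha)|.$$

The number of indices of order $|\alpha|=\ell$ is

$$d_\ell=\binom J\ell(K-1)^\ell .$$

A haplotype distribution $p$ has interaction coefficients $F_\alpha=E_p\,e_\alpha(X)$. If $a_\ell^2=\sum_{|\alpha|=\ell}F_\alpha^2$, then $\chi^2(p,\mu)=\sum_{\ell\ge1}a_\ell^2$.

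The functions

$$\psi_\alpha(G)=\prod_{j\in S(\alpha)}\big[e_{j\alpha_j}(X_j)+e_{j\alpha_j}(Y_j)\big],\qquad \phi_\alpha(G)=e_\alpha(X)e_\alpha(Y)$$

do not depend on phase. When $X$ and $Y$ are independent with distribution $\mu$,

$$E\,\psi_\alpha\psi_{\alpha'}=2^{|\alpha|}1_{\{\alpha=\alpha'\}},\qquad E\,\phi_\alpha\phi_{\alpha'}=1_{\{\alpha=\alpha'\}},\qquad E[e_\alpha(X)\mid G]=2^{-|\alpha|}\psi_\alpha(G).\tag{1}$$

The last identity holds because, given $G$, the two genes at each locus are independently exchanged with probability $1/2$. Under random mating with distribution $p$,

$$E\,\psi_\alpha=\sum_{T\subset S(\alpha)}F_{\alpha_T}F_{\alpha_{S(\alpha)\setminus T}},\qquad E\,\phi_\alpha=F_\alpha^2,\tag{2}$$

where $\alpha_T$ agrees with $\alpha$ on $T$ and vanishes elsewhere.

These formulas suggest the answer. Near equilibrium $E\psi_\alpha\approx2F_\alpha$, so $\psi_\alpha$ yields an estimate of $F_\alpha^2$ with error of order $2^{|\alpha|}/n$. The average of $\phi_\alpha$ estimates the same quantity with error $n^{-1/2}$. The smaller of the two squared errors is $\min(4^{|\alpha|},n)/n^2$.

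## 4. Sample sizes

Define

$$V_n=\sum_{\ell=2}^Jd_\ell\min(4^\ell,n),\qquad\rho_n=\Big(\frac{V_n}{n^2}\Big)^{1/4},\qquad D_n=\frac{V_n}{\min(4^J,n)}.$$

For $J\ge2$ we have $1\le D_n\le k$ and $V_n\ge\sum_{\ell\ge2}d_\ell\ge k/4$.

**Theorem 1.** *Let $J\ge2$, let every locus have $K\ge2$ possible alleles, and let $5/4\le\Lambda<\infty$.*

*(a) If $\varepsilon\le c\min\{\rho_n,[\ln(4k/D_n)]^{-1/2}\}$, then every level $0.05$ test based on $n$ genotypes has power less than $0.3$ at some member of $\mathcal A(\varepsilon,5/4)$. This holds even if the allele frequencies are known.*

*(b) If $\varepsilon\ge C\Lambda\rho_n\ln k$, then the exact test of Section 6, based on $2n$ genotypes, detects $\mathcal A(\varepsilon,\Lambda)$.*

Thus, for fixed $\Lambda$ and $\rho_n\le1$, the detectable distance is $\rho_n$ up to a power of $\ln k$.

**Theorem 2.** *Let $J\ge1$ and $K_1,\dots,K_J\ge2$ be arbitrary, and let $0<\varepsilon\le1/3$.*

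*(a) If $n\le ck/\varepsilon^4$, then every level $0.05$ test based on $n$ individuals has power less than $0.3$ at some member of $\mathcal B(\varepsilon)$. This holds even if phase is observed.*

*(b) If $n\ge Ck/\varepsilon^4$, then the exact test of Section 7, based on $n$ genotypes, detects $\mathcal B(\varepsilon)$.*

For biallelic loci the two theorems meet, and both the logarithms and the frequency bound disappear.

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If all loci are biallelic and $2^{-\sqrt J/2}\le\varepsilon\le\varepsilon_0$, then the least number of genotypes needed to detect $\mathcal A(\varepsilon,\infty)$ lies between $c\,2^J/\varepsilon^4$ and $C\,2^J/\varepsilon^4$.*

**Proof.** The upper bound is Theorem 2(b). For the lower bound take $\varepsilon_0<1/2$, so that $J>4$. Let $n=\lfloor c'2^J/\varepsilon^4\rfloor$ with $c'\le1$. Then $4^\ell\ge n$ whenever $\ell\ge J/2+\sqrt J$. By the central limit theorem, these orders account for at least $ck$ indices. Hence $V_n\ge cnk$, $D_n\ge ck$ and $\rho_n^4\ge c\varepsilon^4/c'$. Theorem 1(a) applies once $c'$ and $\varepsilon_0$ are small enough. □

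## 5. Limits on detection

We use the second moment method [Ingster and Suslina (2003)]. Suppose one observation has likelihood ratio $\mathcal L_f$ under an alternative $f$. Let $f$ and $f'$ be independent draws from a prior, and let $E_0$ denote null expectation. If

$$E_{f,f'}\big[(E_0\mathcal L_f\mathcal L_{f'})^n\big]\le1.2,\tag{3}$$

then the null and mixture distributions of the sample are within total variation distance $\sqrt{0.2}/2$. The average power of a level $0.05$ test is then below $0.3$. Throughout this section $\mu=\pi$ is uniform, and norms and inner products refer to $\pi$.

We also use a standard fact. If a random vector $(Z_i)$ satisfies $E\exp(\sum z_iZ_i)\le\exp(\frac12\sum v_iz_i^2)$ for all $z$, then

$$E\exp\Big(\sum t_iZ_i^2\Big)\le\prod(1-2t_iv_i)^{-1/2}\qquad\text{for }0\le2t_iv_i<1.\tag{4}$$

To see this, substitute independent normal variables of variance $2t_i$ for the $z_i$.

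**Proof of Theorem 2(a).** Form $\lfloor k/2\rfloor$ disjoint pairs of haplotypes. On each pair let $f$ take the values $3\varepsilon$ and $-3\varepsilon$ in random order, and let $f=0$ on any remaining haplotype. Consider two equally likely subpopulations with distributions $(1\pm f)\pi$. Their mixture has uniform allele frequencies and belongs to $\mathcal B(\varepsilon)$.

The phased likelihood ratio is $1+f(X)f(Y)$, so the left side of (3) is at most $E\exp(n\langle f,f'\rangle^2)$. Here $\langle f,f'\rangle$ is $18\varepsilon^2/k$ times a sum of $\lfloor k/2\rfloor$ independent signs. By (4), the expectation is at most $(1-324n\varepsilon^4/k)^{-1/2}$. □

**Proof of Theorem 1(a).** Abbreviate $V=V_n$ and $D=D_n$. For a small constant $c_1$, set

$$\sigma^2=\min\Big\{c_1\rho_n^2,\frac1{32\ln(4k/D)}\Big\},\qquad v_\alpha=\frac{\sigma^2}V\min(4^{|\alpha|},n)\quad(|\alpha|\ge2),$$

and set $v_\alpha=0$ for $|\alpha|\le1$. Then $\sum v_\alpha=\sigma^2$ and $v_{\max}=\sigma^2/D$. Since $\sigma^4\le c_1^2V/n^2$,

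$$n^2\sum_\alpha4^{-|\alpha|}v_\alpha^2\le c_1^2,\qquad n\sigma^2v_{\max}\le c_1^2.\tag{5}$$

*The prior.* Let $f=\sum f_\alpha e_\alpha$ have independent $N(0,v_\alpha)$ coefficients. Because $\sum_{|\alpha|=\ell}e_\alpha(x)^2=d_\ell$, every $f(x)$ has variance $\sigma^2$. Let $B=\{\max_x|f(x)|\le1/4\}$. Šidák's (1967) inequality says that, for a centered Gaussian vector, the probability of a symmetric box is at least the product of the marginal probabilities. Therefore

$$\Pr(B)\ge\big(1-2e^{-1/(32\sigma^2)}\big)^k\ge\Big(1-\frac D{2k}\Big)^k\ge e^{-D}.$$

Let $\Gamma$ be the law of $f$ conditioned on $B$. Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Completing the square thus gives

$$E_\Gamma\, e^{\langle f,z\rangle}\le\exp\Big(\tfrac12\sum v_\alpha z_\alpha^2\Big)\qquad\text{for all }z.\tag{6}$$

In particular, $E_\Gamma\|f\|_2^2\le\sigma^2$ and $E_\Gamma\|f\|_4^4\le16\sigma^4$.

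Before conditioning, concavity of the logarithm gives

$$Ee^{-t\|f\|_2^2}=\prod(1+2tv_\alpha)^{-1/2}\le(1+2t\sigma^2/D)^{-D/2}.$$

The choice $t=D/(2\eta\sigma^2)$ shows that $\Pr(\|f\|_2^2\le\eta\sigma^2)\le(e\eta)^{D/2}$. Under $\Gamma$ this probability is at most $(e^3\eta)^{D/2}$, which is at most $0.01$ for $\eta=10^{-4}e^{-3}$. By Markov's inequality and Hölder's inequality $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2$, the event

$$\mathcal E=\{\|f\|_1\ge\eta^{3/2}\sigma/40,\ \ \|f\|_2^2\le100\sigma^2\}$$

has $\Gamma$-probability at least $0.97$. Our prior is $\Gamma$ conditioned on $\mathcal E$. For every $f$ in its support, $p=(1+f)\pi$ has uniform marginals and belongs to $\mathcal A(c\sigma,5/4)$.

*A more informative experiment.* The density of $(X,Y)$ splits as

$$[1+f(X)][1+f(Y)]=\tfrac12[1+2f(X)+2f(Y)]+\tfrac12[1+2f(X)f(Y)].$$

Both brackets on the right are probability densities because $|f|\le1/4$. Suppose we are told which component produced each individual, and are also told the phase when it is the second. The original data can be recovered from this experiment, so it suffices to verify (3) for it.

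By (1), the genotype likelihood ratio in the first component is $1+4\sum f_\alpha2^{-|\alpha|}\psi_\alpha$. Hence

$$E_0\mathcal L_f\mathcal L_{f'}=1+8\sum_\alpha2^{-|\alpha|}f_\alpha f'_\alpha+2\langle f,f'\rangle^2.$$

By the Cauchy–Schwarz inequality, the left side of (3) is at most $0.97^{-2}(I_1I_2)^{1/2}$, where

$$I_1=E\exp\Big(16n\sum2^{-|\alpha|}f_\alpha f'_\alpha\Big),\qquad I_2=E\big[1_{\mathcal E}(f')\exp(4n\langle f,f'\rangle^2)\big]$$

and $f,f'$ now have law $\Gamma$. For $I_1$, apply (6) to $f$ and then (4) to $f'$. For $I_2$, apply (4) to $\langle f,f'\rangle$ with $f'$ fixed. The results are

$$I_1\le\prod_\alpha\big(1-256n^24^{-|\alpha|}v_\alpha^2\big)^{-1/2},\qquad I_2\le(1-800n\sigma^2v_{\max})^{-1/2}.$$

By (5), both bounds are arbitrarily close to $1$ when $c_1$ is small. This proves (3). □

## 6. An exact test of linkage equilibrium

Divide the $2n$ individuals into two halves. Let $N_{ja}$ count allele $a$ at locus $j$ in the first half, and define a reference distribution $\mu$ by

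$$\mu_j(a)=\frac{N_{ja}+s}{2n+Ks},\qquad s=J^2u,\qquad u=\ln(200JK).$$

Let $L=C_2J\Lambda^2$, with $C_2$ a large constant. Let $m$ be the largest integer in $[1,J]$ with $4L\,4^m\le n$, or $m=1$ if there is none. From the genotypes $G_1,\dots,G_n$ of the second half, compute

$$U_\ell=\frac1{n(n-1)}\sum_{i\ne i'}\sum_{|\alpha|=\ell}\psi_\alpha(G_i)\psi_\alpha(G_{i'}),\qquad W=\frac1n\sum_i\sum_{|\alpha|>m}\phi_\alpha(G_i).$$

Their natural scales are

$$\tau_\ell=\frac{2^\ell\sqrt{d_\ell}}n,\qquad\tau_*=\Big(\frac1n\sum_{\ell>m}d_\ell\Big)^{1/2}.$$

The test statistic is

$$M=\max\{U_2/\tau_2,\dots,U_m/\tau_m,\,W/\tau_*\},$$

with the last entry omitted if $m=J$. We calibrate $M$ conditionally on the first half and on the allele totals of the second. The level is therefore correct whatever value of $\Lambda$ is used. The inner sums are elementary symmetric polynomials in $J$ single-locus terms, so $M$ can be computed without listing the haplotypes.

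The main obstacle to proving power is visible in (2). The term $2F_\alpha$ could be cancelled by products of lower-order coefficients. The first proposition shows that this cannot hide an interaction below the cutoff $m$.

**Proposition 1.** *Put $b_\ell^2=\sum_{|\alpha|=\ell}(E\psi_\alpha)^2$. Suppose $L\ge2$ and $a_1^2\le\beta$, where*

$$\beta^2\le(K-1)/n,\qquad16\beta J^{3/2}\le1.\tag{7}$$

*If $b_\ell^2\le L\tau_\ell$ for all $2\le\ell\le m$, then $a_\ell^2\le L\tau_\ell$ for all $2\le\ell\le m$.*

**Proof.** Group the terms of (2) by $|T|=i$ and apply the Cauchy–Schwarz inequality to each group. This gives

$$2a_\ell\le b_\ell+\sum_{i=1}^{\ell-1}\binom\ell i^{1/2}a_ia_{\ell-i}.\tag{8}$$

Put $A_\ell=(L\tau_\ell)^{1/2}$. We show by induction that the sum in (8) is at most $A_\ell$. For $\ell=2$ it is at most $\sqrt2\beta$, which suffices because $\beta^2\le(K-1)/n\le\tau_2$.

Let $\ell\ge3$. Since $d_{\ell-1}\le Jd_\ell$, the terms $i=1$ and $i=\ell-1$ together contribute at most $2(J\beta)^{1/2}J^{1/4}A_\ell\le A_\ell/2$. For the other terms, note that

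$$\frac{d_id_{\ell-i}}{d_\ell}=\binom\ell i\prod_{r=0}^{\ell-i-1}\frac{J-r}{J-i-r}\le\binom\ell i^2,$$

because the product is largest when $J=\ell$. Thus $\tau_i\tau_{\ell-i}\le\binom\ell i\tau_\ell/n$, and these terms contribute at most

$$A_\ell\Big(\frac Ln\Big)^{1/2}\sum_i\binom\ell i\le A_\ell\Big(\frac{L4^\ell}n\Big)^{1/2}\le\frac{A_\ell}2.\qquad\square$$

The next two propositions control the reference distribution and the conditional null distribution. They are proved in the Appendix. Both assume

$$n\ge C_*J^6Ku^2\tag{9}$$

for a sufficiently large constant $C_*$. From now on $\beta=34J^3Ku/n$, which satisfies (7) under (9). Let $\hat\pi_j$ denote the allele frequencies in the second half.

**Proposition 2.** *Under random mating, with probability at least $0.98$, both $\nu_j=\pi_j$ and $\nu_j=\hat\pi_j$ satisfy*

$$\nu_j\le e^{9/J}\mu_j,\qquad\chi^2(\nu_j,\mu_j)\le\beta/J\qquad\text{for every }j.\tag{10}$$

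**Proposition 3.** *If the $\hat\pi_j$ satisfy (10), then under the conditional null distribution $EU_\ell^2\le C\tau_\ell^2$ for $\ell\ge2$, and $EW^2\le C\tau_*^2$.*

**Proof of Theorem 1(b).** We may assume $\varepsilon\le1$, since otherwise the class is empty. The hypothesis and $V_n\ge k/4$ then make $n$ an arbitrarily large constant multiple of $\sqrt k(\ln k)^2$, or more. Because $\sqrt k\ge K2^{J/2-1}$, we also have

$$J^6Ku^2\le C\sqrt k(\ln k)^2.$$

It follows that (9) holds and that $\beta\le C\rho_n^2(\ln k)^2$.

On the event of Proposition 2, Proposition 3 and Chebyshev's inequality show that the test rejects whenever $M\ge C\sqrt J$.

Now fix a first half for which the $\pi_j$ satisfy (10). Then $p\le\Lambda_1\mu$ with $\Lambda_1=e^9\Lambda$. By (1), the second moment matrix of $(\psi_\alpha)_{|\alpha|=\ell}$ is at most $\Lambda_1^22^\ell$ times the identity. We have $EU_\ell=b_\ell^2$. The variance formula for a $U$-statistic gives

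$$\operatorname{Var}(U_\ell)\le\frac{4\Lambda_1^22^\ell b_\ell^2}n+\frac{4\Lambda_1^44^\ell d_\ell}{n^2}\le4t_\ell(b_\ell^2+t_\ell),\qquad t_\ell=\Lambda_1^2\tau_\ell.$$

For $z\ge1$, Chebyshev's inequality yields $\Pr(2U_\ell<b_\ell^2-zt_\ell)\le16/z$. We take $z=400J$. Similarly, (1) and (2) give

$$EW=\sum_{\ell>m}a_\ell^2,\qquad\operatorname{Var}(W)\le\Lambda_1^2\tau_*^2,$$

so $W\ge EW-5\Lambda_1\tau_*$ with probability at least $0.96$.

All of these bounds hold together with probability at least $0.9$. Suppose they hold and the test does not reject. If $C_2$ is large enough, then

$$b_\ell^2\le L\tau_\ell\quad(2\le\ell\le m),\qquad\sum_{\ell>m}a_\ell^2\le\sqrt L\,\tau_*.$$

Moreover, $a_1^2=\sum_j\chi^2(\pi_j,\mu_j)\le\beta$, so Proposition 1 applies.

The definition of $m$ gives $\sum_{\ell=2}^m\tau_\ell\le\sqrt J\rho_n^2$. It also gives $\min(4^\ell,n)\ge n/(4L)$ for $\ell>m$, whence $\tau_*\le2\sqrt L\rho_n^2$. Therefore

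$$\chi^2(p,\mu)\le\beta+L(\sqrt J+2)\rho_n^2\le C\Lambda^2\rho_n^2(\ln k)^2.$$

Finally, $\chi^2(\pi,\mu)\le e^\beta-1\le2\beta$. The triangle inequality now gives $\|p-\pi\|_{\rm TV}\le C\Lambda\rho_n\ln k$. This contradicts the hypothesis when the constant in the theorem is large enough. □

## 7. An exact test against population substructure

In this section all $n$ individuals are used together, and the $K_j$ are arbitrary. Let $\hat\pi$ be the product of the sample allele frequencies. Put $\theta=\sqrt{k/n}$ and

$$T=\frac1n\sum_{i=1}^n\frac{1_{\{X_i=Y_i\}}}{\max\{\hat\pi(X_i),\theta/k\}}.$$

Only individuals homozygous at every locus contribute, so $T$ is observable without phase.

For one locus, and without the floor $\theta/k$, this is essentially the homozygosity statistic of Robertson and Hill (1984) and Rousset and Raymond (1995). Sabatti and Risch (2002) use homozygosity to measure linkage disequilibrium. A similar floor appears in the truncated $\chi^2$ test of Balakrishnan and Wasserman (2019).

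**Proof of Theorem 2(b).** The hypothesis says that $\theta/\varepsilon^2$ is at most a small constant.

*The conditional null distribution.* Write $T=n^{-1}\sum\xi_i$. Given the allele totals $n_{ja}$, a specified individual has $X=Y=x$ with probability

$$\prod_j\frac{n_{jx_j}(n_{jx_j}-1)}{2n(2n-1)}\le\hat\pi(x)^2.$$

Hence $E\xi_1\le1$ and $E\xi_1^2\le k$. The probability that two specified individuals are homozygous for $x$ and $y$ is at most the product of the separate probabilities, multiplied by

$$\Big[\frac{2n(2n-1)}{(2n-2)(2n-3)}\Big]^J\le1+\frac{6J}n.$$

Since $J\le k/2$, we obtain $\operatorname{Var}(T)\le4\theta^2$. The test therefore rejects whenever $T\ge1+9\theta$.

*The alternative.* Put $\bar\pi(x)=\max\{\pi(x),\theta/k\}$, whose total mass $Z$ lies in $[1,1+\theta]$. Define

$$g(x)=\frac{E[p_\omega(x)-\bar\pi(x)]^2}{\bar\pi(x)},\qquad\eta=\sum_xg(x).$$

The triangle and Cauchy–Schwarz inequalities give $4\varepsilon^2\le2Z\eta+2\theta^2$, so $\eta\ge\varepsilon^2/2$. The probability $h(x)=Ep_\omega(x)^2$ that $X=Y=x$ satisfies

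$$\sum_x\frac{h(x)}{\bar\pi(x)}=\eta+2-Z,\qquad\frac{h(x)}{\bar\pi(x)}\le2\bar\pi(x)+2g(x).\tag{11}$$

Let $T_0$ be the statistic $T$ with denominators $\bar\pi(X_i)$. By (11),

$$ET_0\ge1+\eta-\theta,\qquad\operatorname{Var}(T_0)\le\frac1n\sum_x\Big[2+\frac{2g(x)}{\bar\pi(x)}\Big]\le2\theta^2+2\theta\eta.\tag{12}$$

It remains to account for estimating $\pi$ from the same data. For each $x$, choose positive numbers $w_j\in[\pi_j(x_j),1]$ with $\prod_jw_j=\bar\pi(x)$. Put

$$R_x=\sum_j\frac{[\hat\pi_j(x_j)-\pi_j(x_j)]_+}{w_j}.$$

Then $\max\{\hat\pi(x),\theta/k\}\le\bar\pi(x)e^{R_x}$. Since $e^{-R_x}\ge1-R_x$,

$$T\ge T_0-R,\qquad R=\frac1n\sum_i1_{\{X_i=Y_i\}}\frac{R_{X_i}}{\bar\pi(X_i)}.$$

Given the genotype of one individual, the numerator of the $j$th term of $R_x$ has mean at most $1/n+\sqrt{w_j/n}$. We have $nw_j\ge1/\theta\ge1$. Also $\sum_jw_j^{-1/2}\le J+\prod_jw_j^{-1/2}$, because every $w_j\le1$, and $J\le2\sqrt k$. Thus the conditional mean of $R_x$ is at most

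$$r(x)=4\theta+2[n\bar\pi(x)]^{-1/2}.$$

This function satisfies $r(x)\le6\sqrt\theta$ and $\sum_x\bar\pi(x)r(x)\le11\theta$. By (11),

$$ER\le22\theta+12\sqrt\theta\,\eta.\tag{13}$$

Both $\theta$ and $\theta/\eta$ are at most small constants. Apply Chebyshev's inequality to (12) and Markov's inequality to (13). With probability at least $0.9$, we get $T\ge1+\eta/2\ge1+9\theta$. □

## 8. Growth rates and classical statistics

Theorem 1 determines the factor by which each additional locus multiplies the sample size. Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and let $y_3\approx0.773$ be the positive solution of $H(y)=y\ln2$.

**Corollary 2.** *Fix $K\ge2$ and $5/4\le\Lambda<\infty$. Let $J\to\infty$ with $\varepsilon\sqrt J\to0$ and $\ln\varepsilon=o(J)$. The least number of genotypes needed to detect $\mathcal A(\varepsilon,\Lambda)$ is $[\gamma_K+o(1)]^J$, where*

$$\gamma_2=2,\qquad\gamma_3=4^{y_3},\qquad\gamma_K=\sqrt{4K-3}\quad(K\ge4).$$

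**Proof.** Take $n=\lceil4^{yJ}\rceil$. By Stirling's formula, $J^{-1}\ln\rho_n^4$ converges to

$$\max_{0\le x\le1}\big[H(x)+x\ln(K-1)+\min(x,y)\ln4\big]-2y\ln4.$$

This limit is strictly decreasing in $y$. By Theorem 1, $\gamma_K=4^y$ at its root. The maximizing $x$ is the point of the interval

$$\Big[\frac{K-1}K,\ \frac{4K-4}{4K-3}\Big]$$

nearest to $y$. For $K=2$ the root is $y=1/2$. For $K=3$ it is $y_3$, which lies inside the interval. To the right of the interval, the limit equals $\ln(4K-3)-2y\ln4$. The root of this expression lies there for $K=4$, since $0.925>12/13$. It also lies there for $K\ge5$, when it exceeds $1$. □

TABLE 1. *Growth of the required sample size per locus, under the conditions of Corollary 2*

| Alleles $K$ | Random mating, haplotypes | Random mating, genotypes | Substructure, either data type |
|---|---|---|---|
| 2 | 1.41 | 2 | 2 |
| 3 | 1.73 | 2.92 | 3 |
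| 4 | 2 | 3.61 | 4 |
| 10 | 3.16 | 6.08 | 10 |

For 13 loci with 10 alleles each, the leading factors under random mating are $10^{6.5}\approx3\times10^6$ with phase and $37^{6.5}\approx1.6\times10^{10}$ without it. These figures omit constants, logarithms and the dependence on $\varepsilon$.

The classical Pearson, likelihood ratio and table probability statistics all have the form $\sum_\gamma\Phi(N_\gamma,E_\gamma)$, where $N_\gamma$ and $E_\gamma$ are the observed and expected counts of genotype $\gamma$. For polymorphic loci, this form can be exponentially wasteful even when allele frequencies are known.

**Proposition 4.** *Fix $K\ge7$, and compute the expected counts from known equal allele frequencies. If $J\to\infty$ and $n=o([K^3/(2K-1)]^{J/2})$, then for every test based on such a statistic, power minus size tends to zero at some member of $\mathcal A(1/8,3/2)$.*

For $K\ge7$ we have $K^3/(2K-1)>4K-3$. The test of Section 6 therefore detects this class with exponentially fewer individuals.

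**Proof.** Label the alleles by residues modulo $K$. Take $p=(1+f)\pi$, where $f(x)=\frac12\cos(2\pi\sum_jx_j/K)$ and the $\pi$ inside the cosine is the usual constant. This population belongs to $\mathcal A(1/8,3/2)$.

Under either hypothesis, two individuals share a genotype with probability at most $C[(2K-1)/K^3]^J$. Hence all sampled genotypes are distinct with probability tending to one. On that event, the statistic depends only on each individual's set $S$ of heterozygous loci. The likelihood ratio of $S$ is

$$1+\tfrac18\Big(-\frac1{K-1}\Big)^{|S|},$$

and its null variance is $(K-1)^{-J}/64$. Since $n=o((K-1)^J)$, the two joint distributions of these sets merge in total variation. □

## 9. Discussion

Conditioning on allele totals settles the validity of a test of genetic equilibrium. The results above show that it also permits optimal or nearly optimal power, provided the statistic reflects how phase is lost. They also limit what a nonsignificant result can mean. With many loci, a population can be far from the product rule and yet be indistinguishable from equilibrium in any sample of realistic size.

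Theorem 1 has three limitations. It uses a common number of possible alleles per locus, its bounds differ by logarithmic factors, and its upper bound assumes $p\le\Lambda\pi$. Corollary 1 removes the last two limitations for biallelic loci in its range of distances. We do not know whether the frequency bound can be removed in general. No attempt has been made to optimize constants.

## APPENDIX

**A.1. Proof of Proposition 2.** Fix $j$ and $a$, and write $N=N_{ja}$ and $\lambda=2n\pi_j(a)$. In each half, the count of this allele is binomial with mean $\lambda$. By Bernstein's inequality, all $2JK$ counts lie within $\sqrt{2\lambda u}+u$ of their means, except with probability $4JKe^{-u}=0.02$.

On this event $\lambda\le2N+4u$, so both deviations are at most $4\sqrt{u(N+u)}$. For either choice of $\nu_j$, it follows that

$$|2n\nu_j(a)-N|\le8\sqrt{u(N+s)}\le8(N+s)/J.\tag{14}$$

Put $w(a)=(N_{ja}+s)/(2n)$. By (9), $Z=\sum_aw(a)\le1+1/J$. Since $\mu_j=w/Z$, the first claim of (10) follows from (14). For the second, (14) gives

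$$\chi^2(\nu_j,\mu_j)=Z\sum_a\frac{[\nu_j(a)-w(a)]^2}{w(a)}-(Z-1)^2\le\frac{K(128u+2s)}n\le\frac\beta J.\qquad\square$$

**A.2. Proof of Proposition 3.** Write $N=2n$ and $\beta_0=\beta/J$, so that $K/N\le\beta_0$. At a fixed locus $j$, define

$$\kappa(a,b)=\sum_{r\ge1}e_{jr}(a)e_{jr}(b)=\frac{1_{\{a=b\}}}{\mu_j(a)}-1.$$

Let $Z_1,\dots,Z_4$ be drawn without replacement from the $N$ genes at this locus, and put $\kappa_{12}=\kappa(Z_1,Z_2)$, and so on. We first show that

$$|E\kappa_{12}|\le C\beta_0,\qquad|E\kappa_{12}\kappa_{13}|\le C\beta_0,\qquad|E\kappa_{12}\kappa_{34}|\le C\beta_0^2.\tag{15}$$

Put $r(a)=\hat\pi_j(a)/\mu_j(a)-1$ and $d(a)=\kappa(a,a)\in[0,N]$. By (10),

$$0\le Er(Z_1)\le\beta_0,\qquad Er(Z_1)^2\le C\beta_0,\qquad Ed(Z_1)\le CK,\qquad E\kappa_{12}^2\le CK.$$

The conditional mean of $\kappa_{12}$ given $Z_1$ is

$$q(Z_1)=\frac{Nr(Z_1)-d(Z_1)}{N-1}.$$

This proves the first bound in (15) and shows that $Eq(Z_1)^2\le C\beta_0$. The second bound follows from

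$$(N-2)E\kappa_{12}\kappa_{13}=(N-1)Eq(Z_1)^2-E\kappa_{12}^2.$$

The sum of $\kappa$ over all ordered pairs of distinct genes is the constant $N(N-1)E\kappa_{12}$. Squaring it gives

$$N(N-1)(E\kappa_{12})^2=(N-2)(N-3)E\kappa_{12}\kappa_{34}+4(N-2)E\kappa_{12}\kappa_{13}+2E\kappa_{12}^2,$$

which proves the third bound.

The kernel of $U_\ell$ for individuals $i$ and $i'$ is

$$Q_{ii'}=\sum_{|S|=\ell}\prod_{j\in S}h_j(i,i'),$$

where $h_j(i,i')$ sums $\kappa$ over the four pairs consisting of one gene from each individual. Loci are independent under the conditional null distribution. Since $\ell\ge2$ and $\beta$ is small, (15) yields

$$|EQ_{12}Q_{13}|\le\sum_{S,S'}(C\beta_0)^{|S\cup S'|}\le C\beta^2,\qquad|EQ_{12}Q_{34}|\le\sum_{S,S'}(C\beta_0)^{|S|+|S'|}\le C\beta^4.$$

The joint law of the four haplotypes of two individuals has density at most

$$e^{36}\Big[\frac{N^3}{(N-1)(N-2)(N-3)}\Big]^J\le C$$

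with respect to $\mu^{\otimes4}$. Hence $EQ_{12}^2\le C4^\ell d_\ell$ by (1). Combining these estimates with (7) and $d_\ell\ge(K-1)^2$, we find

$$EU_\ell^2\le C\Big(\frac{4^\ell d_\ell}{n^2}+\frac{\beta^2}n+\beta^4\Big)\le C\tau_\ell^2.$$

Each summand of $W$ equals $\sum_{|S|>m}\prod_{j\in S}\kappa(X_j,Y_j)$. By the same density bound, its second moment is at most $C\sum_{\ell>m}d_\ell$. By (15), the expected product of two different summands is at most $C\beta^4$ in absolute value. Thus $EW^2\le C(\tau_*^2+\beta^4)\le C\tau_*^2$. □
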